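# Cycle Inequalities and the Layered Crossing Numbers of Simplices and Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many crossings are needed when the face lattice of a polytope is drawn with one layer for each dimension. We split a cycle inequality of Jünger, Lee, Mutzel and Odenthal into stronger inequalities and average them over symmetries. For simplices of every dimension, the resulting linear program has no gap, and the lexicographic order is optimal. The same inequalities show that the 2-layer crossing number of the hypercube graph $Q_n$ is exactly $(2n-3)2^{2n-3}-(n^2-n-1)2^{n-2}$, where earlier bounds were asymptotically a factor of 4 apart. For the face lattices of cubes and cross-polytopes, the lexicographic order is not always optimal, but its relative error is exponentially small in the dimension.

**Keywords:** Crossing number, face lattice, hypercube, cycle inequalities

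## 1 Introduction

In a *multi-layered* graph $G$, the nodes are distributed over a sequence of layers and every edge connects two neighboring layers. A *drawing* of $G$ chooses a left-to-right order on each layer. Two edges cross if their ends appear in opposite orders on the two layers. We write $cr(G)$ for the smallest number of crossings in such a drawing. Already for two layers, exact values are known for few families. The classical example is the cycle of length $2r$, which needs $r-1$ crossings (Harary and Schwenk, 1972).

Jünger et al. (1997) formulated the problem as an integer program and derived cutting planes from cycles, claws and dome paths. One of their 3-layer instances resisted both of their algorithms. It came from the study of face lattices, and its layer sizes 8, 12 and 6 are the face numbers of the cube. Healy and Kuusik (1999) obtained further inequalities from their vertex-exchange graph, and Chimani et al. (2012) treated individual low-dimensional face lattices by semidefinite programming. We know of no earlier formula for a family of polytopes of unbounded dimension.

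The closest theoretical result concerns the hypercube graph $Q_n$, which is the diagram of the face lattice of a simplex, redrawn on two layers. Shahrokhi et al. (2000) used Menger's theorem and isoperimetric inequalities to show that its 2-layer crossing number has order $n4^n$. Their upper and lower bounds differ asymptotically by a factor of 4.

Here we treat the three families of regular polytopes that exist in every dimension. The face lattice of the simplex with $n$ vertices needs exactly

$$b_n=\sum_{j=1}^{n-1} j\,2^{\,n-2-j}\left(\binom{2j}{j}-2^j\right)\sim\sqrt{n/\pi}\;4^{n-1}$$

crossings. The face lattices of the $n$-cube and the $n$-cross-polytope need $(1+o(1))\sqrt{n/(18\pi)}\;9^n$ crossings, and we determine this number up to an additive error $O(8^n)$. We also find the exact 2-layer crossing number of $Q_n$ and show that its optimal drawing is unique up to symmetry. All upper bounds come from the obvious recursive drawings. Our contribution lies in the lower bounds.

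Section 2 introduces the graphs and their drawings, and Section 3 the inequalities. Section 4 contains the exact results. Section 5 deals with the face lattices of cubes, and Section 6 with small cases.

## 2 The Formulation and the Lexicographic Drawings

By a *pair* we mean two node-disjoint edges $e,f$ between the same two layers. The integer program of Jünger et al. (1997) has 0/1 variables that encode the order of each layer. For each pair it has a 0/1 variable $c_{ef}$, which must be 1 if $e$ and $f$ cross. The objective is to minimize $\sum c_{ef}$. For a 2-layered graph $G$, the convex hull of the feasible solutions is the full-dimensional polytope $\mathcal P_{\mathcal{CROSS}}(G)$.

We consider three graphs whose nodes are words of length $n$.

- The face lattice $B_n$ of the simplex with $n$ vertices has node-set $\{0,1\}^n$. We also read these words as subsets of $\{1,\dots,n\}$. Layer $k$ contains the words with $k$ ones, and an edge changes one letter.
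- The hypercube $Q_n$ has the same nodes and edges as $B_n$. It has only two layers, given by the parity of the number of ones.
- The face lattice $L_n$ of the $n$-cube has node-set $\{0,*,1\}^n$. Layer $k$ contains the words with $k$ stars, and an edge replaces a digit by a star. We omit the empty face, which causes no crossings. Reversing the sequence of layers gives the face lattice of the cross-polytope.

The subgraphs of $B_n$ and $L_n$ on layers $k$ and $k+1$ are denoted by $B_{n,k}$ and $L_{n,k}$. The *direction* of an edge is the position that it changes. The *lexicographic drawing* sorts every layer lexicographically, with $0<*<1$.

Let $b_{n,k}$ and $\Lambda_n$ count the crossings in the lexicographic drawings of $B_{n,k}$ and $L_n$. We put $b_{n,k}=0$ unless $0\le k<n$, and $\Lambda_0=0$.

**Theorem 1.** *For $n\ge1$ and $0\le k<n$,*

$$b_{n,k}=b_{n-1,k-1}+b_{n-1,k}+(n-1)\binom{\binom{n-1}{k}}{2},\tag{1}$$

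$$\Lambda_n=3\Lambda_{n-1}+\sum_{j=0}^{n-1}(2n+2j-1)\binom{2^{\,n-1-j}\binom{n-1}{j}}{2}.\tag{2}$$

*Consequently, $\sum_k b_{n,k}=b_n\sim\sqrt{n/\pi}\,4^{n-1}$ and $\Lambda_n\sim\sqrt{n/(18\pi)}\,9^n$.*

*Proof.* The words with a given first letter form a lexicographic drawing for $n-1$, and these drawings do not cross each other. It remains to count the crossings on edges of direction 1.

In $B_{n,k}$, the edge $(0X,1X)$ crosses $(0Y,0Y')$ exactly if $X<Y$, and it crosses $(1Y,1Y')$ exactly if $Y'<X$. Edges of direction 1 do not cross each other. Thus any two words on layer $k$ of $B_{n-1}$ contribute $(n-1-k)+k$ crossings, which proves (1).

In the same way, two words $X<Y$ on layer $j$ of $L_{n-1}$ contribute $2((n-1-j)+2j)$ crossings between direction 1 and the other directions. One more crossing occurs between $(1X,*X)$ and $(0Y,*Y)$. This proves (2).

Summing (1) over $k$ gives the recursion $b_n=2b_{n-1}+\frac{n-1}{2}\left(\binom{2n-2}{n-1}-2^{n-1}\right)$, which yields the stated formula and its asymptotics. By the local limit theorem for the binomial distribution, the sum in (2) is concentrated at $j\sim n/3$ and is asymptotic to $\sqrt{2n/\pi}\,9^{n-1}$. Solving the recursion multiplies this by $1+\frac13+\frac19+\dots=\frac32$. □

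## 3 Polyhedral Study

The inequalities of Jünger et al. (1997) cannot certify numbers of this size. Set all ordering variables to $1/2$. Let $c_{ef}=1$ if a third edge joins $e$ to $f$, and let $c_{ef}=0$ otherwise. At $1/2$, all their inequalities that contain ordering variables hold for every $c\ge0$. Their cycle and claw inequalities hold as well, because $c_{ef}=1$ for edges two steps apart on a cycle, and for an inner and an outer edge from different legs of a claw. The resulting lower bound is therefore at most $|E|\Delta^2$, where $\Delta$ is the maximum degree. For our graphs, this is the square root of the true value, up to polynomial factors.

The remedy is to treat each distance on a cycle separately. The next theorem is a discrete form of the classical fact that a continuous periodic function has horizontal chords of every length.

**Theorem 2.** *Let $v_0,\dots,v_{2r-1}$ be a cycle in a 2-layered graph $G$, and let $e_t=v_tv_{t+1}$, with indices modulo $2r$. For every integer $h$ with $0<h<r$, the* chord inequality

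$$\sum_{t=0}^{2r-1}c_{e_te_{t+2h}}\ge2\tag{3}$$

*is valid for $\mathcal P_{\mathcal{CROSS}}(G)$.*

*Proof.* The nodes $v_t$ and $v_{t+2h}$ are distinct and lie on the same layer. Give $t$ the sign $+$ if $v_t$ is the left one, and $-$ otherwise. The leftmost and the rightmost cycle node on one layer show that both signs occur. Hence the cyclic sequence of signs changes at least twice. A change from $t$ to $t+1$ means that $e_t$ crosses $e_{t+2h}$. □

Adding (3) over $h=1,\dots,r-1$ and dividing by 2 gives the cycle inequality in Theorem 10 of Jünger et al. (1997). For $r\ge4$, that inequality is thus a sum of at least two valid inequalities with disjoint supports. Contrary to the statement given there, it does not define a facet in these cases.

In Section 5 we also need the odd-cycle inequalities of the vertex-exchange graph, which we call *exchange inequalities*.

**Theorem 3. [Healy and Kuusik, 1999]** *Let $u_0,\dots,u_r$ and $w_0,\dots,w_r$ be walks in a 2-layered graph $G$, with edges $e_t=u_{t-1}u_t$ and $f_t=w_{t-1}w_t$. Suppose that $u_t$ and $w_t$ are always distinct nodes of the same layer, and that $(u_r,w_r)=(w_0,u_0)$. Then $\sum_{t=1}^r c_{e_tf_t}\ge1$ is valid for $\mathcal P_{\mathcal{CROSS}}(G)$.*

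*Proof.* The left-to-right order of the two walkers must change in some step. □

Both classes will be used after averaging. Let $\Gamma$ be a group of automorphisms of $G$, each of which preserves or interchanges the two layers. Put

$$\bar c_{ef}=\frac1{|\Gamma|}\sum_{g\in\Gamma}c_{g(e)g(f)}.$$

The vector $\bar c$ is constant on each orbit of pairs and has the same sum there as $c$. Each of the two classes is invariant under $\Gamma$, so $\bar c$ satisfies it whenever $c$ does.

We write $c^*$ for the vector that marks the crossings of the lexicographic drawing. Thus $\bar c^{\,*}_{ef}$ is the probability that $e$ and $f$ cross in this drawing after a uniformly random element of $\Gamma$ has been applied.

## 4 Exact Solutions for Simplices and Hypercubes

Our cycles consist of intervals in a cyclic order of the ground set. Averaging over such intervals is the circle method of Katona (1972).

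**Theorem 4.** *For all $n\ge1$ and $0\le k<n$, we have $cr(B_{n,k})=b_{n,k}$ and $cr(B_n)=b_n$. These values are also the minima of $\sum c_{ef}$ subject only to $c\ge0$ and the chord inequalities.*

*Proof.* Let $\Gamma$ be the group of all permutations of $\{1,\dots,n\}$, acting on $B_{n,k}$. Let $c\ge0$ satisfy the chord inequalities. We show that $\bar c\ge\bar c^{\,*}$. This proves the claims for $B_{n,k}$, and summing over $k$ proves them for $B_n$.

Consider a pair $e=(S,S\cup\{i\})$, $f=(T,T\cup\{j\})$. If $i=j$, the lexicographic comparisons on the two layers agree, and $\bar c^{\,*}_{ef}=0$. So let $i\ne j$, and put

$$M=(S\triangle T)\cup\{i,j\},\qquad m=|M|.$$

We first show that $\bar c^{\,*}_{ef}=1/m$. Order the ground set at random. If the first element of $M$ is neither $i$ nor $j$, it decides both comparisons in the same way. Otherwise, which happens with probability $2/m$, it distinguishes the two sets on exactly one layer. On the other layer, the comparison is decided by a uniformly random element of the symmetric difference. The two sets there are distinct and have equal size, so both outcomes have probability $1/2$. This gives $\bar c^{\,*}_{ef}=1/m$.

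Next we show that $\bar c_{ef}\ge1/m$. Let $d=|S\setminus T|\ge1$ and $h=\lfloor m/2\rfloor$. Up to interchanging $e$ and $f$, there are three cases:

i. $i\notin T$ and $j\notin S$, so that $m=2d+2$;

ii. $i\in T$ and $j\notin S$, so that $m=2d+1$;

iii. $i\in T$ and $j\in S$, so that $m=2d$. Here $d\ge2$, because $e$ and $f$ are disjoint.

In each case $d+1<m$, and we can identify $M$ with $\mathbb Z_m$ so that

$$S\setminus T=\{1,\dots,d\},\quad i=d+1,\quad T\setminus S=\{h+1,\dots,h+d\},\quad j=h+d+1.$$

The sets

$$v_{2t}=(S\cap T)\cup\{t+1,\dots,t+d\},\qquad v_{2t+1}=(S\cap T)\cup\{t+1,\dots,t+d+1\}$$

form a cycle of length $2m$ in $B_{n,k}$, with $e_0=e$ and $e_{2h}=f$. The rotation $x\mapsto x+1$ of $\mathbb Z_m$ maps $e_t$ to $e_{t+2}$. The reflection $x\mapsto d+2-x$ maps $e_t$ to $e_{1-t}$. Hence all pairs $\{e_t,e_{t+2h}\}$ lie in one orbit, and (3) becomes $2m\,\bar c_{ef}\ge2$. □

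**Theorem 5.** *For all $n\ge1$,*

$$cr(Q_n)=(2n-3)\,2^{2n-3}-(n^2-n-1)\,2^{n-2}.$$

*This value is attained by the lexicographic drawing. It is also the minimum of $\sum c_{ef}$ subject only to $c\ge0$ and the chord inequalities.*

*Proof.* Every pair spans a unique smallest subcube. Fix a subcube of dimension $m\ge2$, and let $\Gamma$ permute and complement its $m$ free positions. The pairs that span it form the following orbits:

- $m2^{m-2}$ *parallel* pairs, whose edges have the same direction;
- if $m\ge3$, also $\binom m2 2^m$ *skew* pairs, whose edges have different directions.

The two edges of such a pair have opposite digits in every free position other than their directions. Let $c\ge0$ satisfy the chord inequalities.

Consider a skew pair with directions $i$ and $j$. It can cross in the lexicographic drawing only if $i$ or $j$ is the first free position. That position distinguishes the ends on exactly one layer, so complementing it reverses exactly one of the two comparisons. Thus $\bar c^{\,*}=\frac2m\cdot\frac12=\frac1m$ on skew pairs. For every $m\ge3$, the proof of Theorem 4 provides a cycle of length $2m$ in the subcube with a chord inequality that contains only spanning skew pairs. Hence $\bar c\ge1/m$ on this orbit.

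Now consider a parallel pair with direction $i$. If $m$ is odd, ends on the same layer agree in position $i$, and $\bar c^{\,*}=0$. If $m$ is even, they differ in position $i$, and the pair crosses exactly if $i$ is the first free position. So $\bar c^{\,*}=1/m$. In this case, take the cycle of length $2m$ that complements the free positions one after another, twice in the same order. Inequality (3) with $h=m/2$ gives $\bar c\ge1/m$.

The lexicographic drawing is therefore optimal on each orbit of each subcube. There are $\binom nm2^{n-m}$ subcubes of dimension $m$, so

$$cr(Q_n)=2^{n-1}\sum_{m\ge3}(m-1)\binom nm+2^{n-2}\sum_{\substack{m\ge2\\ m\text{ even}}}\binom nm.$$

The two sums equal $(n-2)2^{n-1}+1-\binom n2$ and $2^{n-1}-1$, respectively. □

For uniqueness we use the equality case of the edge-isoperimetric inequality (Harper, 1964): if a set contains half the nodes of $Q_m$ and exactly $2^{m-1}$ edges leave it, then it is obtained by fixing one position.

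**Theorem 6.** *Every optimal drawing of $Q_n$ is the image of the lexicographic drawing under an automorphism of $Q_n$.*

*Proof.* In an optimal drawing, every orbit in the preceding proof has exactly its lexicographic number of crossings. In particular, parallel pairs with odd $m$ never cross. So the order of two nodes $x,y$ on a layer does not change if we complement a position in which they agree.

If $D$ is the set of positions in which $x$ and $y$ differ, their order is thus described by a sign $g_D(x)$ that depends only on the letters of $x$ in $D$. Here $|D|$ is even, and complementing all of $D$ reverses the sign. By the count for parallel pairs, $g_D$ changes sign on a fraction $1/|D|$ of the edges of $\{0,1\}^D$. Hence $g_D(x)=\pm(-1)^{x_{p(D)}}$ for some $p(D)\in D$.

Let $M$ be a set of $m\ge3$ positions, and consider the skew pairs with directions $i,j$ that span a subcube with free positions $M$. The fraction of them that cross is the fraction of words on which the following two functions differ:

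$$g_M\ \text{and}\ g_{M\setminus\{i,j\}}\quad(m\text{ even}),\qquad g_{M\setminus\{i\}}\ \text{and}\ g_{M\setminus\{j\}}\quad(m\text{ odd}).$$

Over all choices of $\{i,j\}$, these fractions add up to $\binom m2/m=(m-1)/2$. Unequal functions contribute at least $1/2$, so they occur for at most $m-1$ choices.

If $m$ is even, the $m-1$ choices containing $p(M)$ give unequal functions. Therefore $g_{M\setminus\{i,j\}}=g_M$ whenever $i,j\ne p(M)$. If $m$ is odd, the functions $g_{M\setminus\{i\}}$ cannot all be equal, since no position belongs to all their index sets. So exactly $m-1$ of them coincide. If their common position is $p$, the exception is $g_{M\setminus\{p\}}$.

By deleting two positions at a time, we see that $M$ has a position $p$ such that all even sets $D$ with $p\in D\subseteq M$ have the same function $g_D=\pm(-1)^{x_p}$. This also holds for $|M|=2$. Start with all $n$ positions, remove $p$, and repeat. The resulting sequence of positions and signs describes the drawing as a lexicographic one. □

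## 5 The Face Lattices of Cubes

For a pair in $L_n$, call a position *active* if the four ends do not all have the same letter there. Two pairs belong to the same *class* if they lie between the same layers and have the same inactive positions, with the same letters in them. After the inactive positions are deleted, a class becomes the set $K(m,k)$ of all pairs in $L_{m,k}$ in which every position is active. A drawing of $L_n$ induces a drawing of this copy of $L_{m,k}$, and the lexicographic drawing induces the lexicographic one.

**Theorem 7.** *Let $m=2k+\ell$, where $k\ge7$, $\ell\ge4$ and $(k-2)\ell(\ell-1)\ge m^2$. Among all drawings of $L_{m,k}$, the lexicographic drawing has the fewest crossing pairs in $K(m,k)$.*

*Proof.* Let $\Gamma$ permute the positions and interchange 0 and 1 in any of them. We describe the orbits, derive five inequalities, and add them up.

*The orbits.* Let a pair in $K(m,k)$ have directions $i,j$, and let $X,Y$ be its ends on layer $k$. If $i\ne j$, label each of the positions $i$ and $j$ by

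- $\mathsf e$, if $X$ and $Y$ have equal digits there;
- $\mathsf o$, if they have opposite digits;
- $\mathsf s$, if one of them has a star.

The two labels, unordered, form the *type* of the pair. If $i=j$ and $X_i\ne Y_i$, the type is $\mathsf p$. Pairs with $i=j$ and $X_i=Y_i$ never cross in the lexicographic drawing, so we may disregard them.

In all other positions $X$ and $Y$ differ, and the numbers of their stars there are determined by $k$ and the labels. Hence each type is a single orbit. Let $\omega$ be the number of sets $\{X,Y\}$ of two words on layer $k$ that differ in every position. The orbits have the following data.

| Type | $\mathsf{ss}$ | $\mathsf{es}$ | $\mathsf{ee}$ | $\mathsf{so}$ | $\mathsf{eo}$ | $\mathsf p$ | $\mathsf{oo}$ |
|---|---|---|---|---|---|---|---|
| size divided by $\omega$ | $k^2$ | $2k\ell$ | $\ell(\ell-1)$ | $2k\ell$ | $2\ell(\ell-1)$ | $\ell$ | $\ell(\ell-1)$ |
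| $\bar c^{\,*}$ | $\frac1m$ | $\frac1m$ | $\frac1m$ | $\frac1{2m}$ | $\frac1{2m}$ | $\frac1{2m}$ | $0$ |

Indeed, two words on layer $k$ that differ everywhere have $\ell$ positions with opposite digits. Choosing a direction for each word gives the sizes for $\mathsf{ss},\mathsf{so},\mathsf{oo}$ and $\mathsf p$. Complementing position $i$ in the edge of direction $j$ interchanges the labels $\mathsf o$ and $\mathsf e$ at $i$, which gives the other sizes.

For the last row, note that the first position decides both comparisons in the same way, unless it has label $\mathsf e$ or $\mathsf s$ or is the direction of a pair of type $\mathsf p$. For label $\mathsf o$, this uses $0<*<1$. In the exceptional cases the position decides exactly one comparison, and complementing it reverses that comparison. Each such position therefore contributes $1/(2m)$.

From now on, $c$ marks the crossings of an arbitrary drawing, and $[\tau]$ is the value of $\bar c$ on type $\tau$.

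*Four exchange inequalities.* Two walkers start at words $X,Y$ on layer $k$. Their letters are

$$(*,0)\text{ in positions }\alpha_1,\dots,\alpha_k,\qquad(0,*)\text{ in }\beta_1,\dots,\beta_k,\qquad(0,1)\text{ in }\gamma_1,\dots,\gamma_\ell.$$

In the step ${\uparrow}(x,y)$, the first walker writes a star in position $x$, and the second writes a star in position $y$. In the step ${\downarrow}(x^a,y^b)$, they replace their stars in $x$ and $y$ by the digits $a$ and $b$, respectively. Brackets denote repetition.

Each sequence below interchanges the walkers' letters in the stated positions and leaves all other positions as they were. Any position in which the two words agree before or after a step is changed by that step. So every step is a pair in $K(m,k)$.

**(A)** The sequence ${\uparrow}(\beta_t,\alpha_t)\,{\downarrow}(\alpha_t^0,\beta_t^0)$ treats $\alpha_t$ and $\beta_t$. It has 2 steps of type $\mathsf{ss}$.

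**(B)** The sequence ${\uparrow}(\gamma_t,\gamma_t)\,{\downarrow}(\gamma_t^1,\gamma_t^0)$ treats $\gamma_t$. It has 2 steps of type $\mathsf p$.

**(C)** For $u\ne v$ and $0\le r\le k$, the sequence

$${\uparrow}(\gamma_u,\gamma_v)\ \big[{\downarrow}(\alpha_t^0,\beta_t^0)\,{\uparrow}(\beta_t,\alpha_t)\big]_{t=1}^{r}\ {\downarrow}(\gamma_u^1,\gamma_v^0)\,{\uparrow}(\gamma_v,\gamma_u)\,{\downarrow}(\gamma_v^1,\gamma_u^0)$$

treats $\gamma_u,\gamma_v$ and all $\alpha_t,\beta_t$ with $t\le r$. Its first and last steps have type $\mathsf{oo}$. The other $2r+2$ have type $\mathsf{ee}$.

**(D)** With $(y_0,\dots,y_k)=(\beta_1,\gamma_\ell,\beta_2,\dots,\beta_k)$, the sequence

$${\uparrow}(y_0,\gamma_\ell)\ \big[{\downarrow}(\alpha_t^0,y_{t-1}^0)\,{\uparrow}(y_t,\alpha_t)\big]_{t=1}^{k}\ {\downarrow}(\gamma_\ell^1,y_k^0)$$

treats $\gamma_\ell$ and all $\alpha_t,\beta_t$. Its first and last steps have type $\mathsf{so}$. The other $2k$ have type $\mathsf{es}$.

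**(E)** The sequence

$${\uparrow}(\gamma_1,\gamma_\ell)\,{\downarrow}(\gamma_1^1,\gamma_\ell^1)\ \big[{\uparrow}(\gamma_{t+1},\gamma_t)\,{\downarrow}(\gamma_{t+1}^1,\gamma_t^0)\big]_{t=1}^{\ell-2}\ {\uparrow}(\gamma_\ell,\gamma_{\ell-1})\,{\downarrow}(\gamma_\ell^0,\gamma_{\ell-1}^0)$$

treats $\gamma_1,\dots,\gamma_{\ell-1}$. Its first and last steps have type $\mathsf{oo}$. The other $2\ell-2$ have type $\mathsf{eo}$.

**(F)** For $2\le q\le\ell$ and $(z_0,\dots,z_{q+1})=(\alpha_1,\gamma_1,\dots,\gamma_q,\beta_1)$, the sequence

$${\uparrow}(\gamma_2,\gamma_1)\,{\downarrow}(\gamma_2^0,\beta_1^1)\ \big[{\uparrow}(z_t,z_{t+1})\,{\downarrow}(z_{t-1}^1,z_t^0)\big]_{t=1}^{q}\ {\uparrow}(\alpha_1,\gamma_1)\,{\downarrow}(\gamma_q^1,\gamma_1^0)$$

treats $\gamma_1,\dots,\gamma_q$. Its first two and last two steps have type $\mathsf{oo}$. The other $2q$ have type $\mathsf{so}$.

We now interchange $X$ and $Y$ in four ways:

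i. use (A) $k$ times and (B) $\ell$ times;

ii. use (F) with $q=\ell$, and then (A) $k$ times;

iii. use (F) with the value $q\in\{2,3\}$ that has the parity of $\ell$, and then (C) $(\ell-q)/2\ge1$ times, once with $r=k$ and otherwise with $r=0$;

iv. use (E) and then (D).

With $q$ as in iii, Theorem 3 gives

$$2k[\mathsf{ss}]+2\ell[\mathsf p]\ge1,\tag{4}$$

$$2k[\mathsf{ss}]+2\ell[\mathsf{so}]+4[\mathsf{oo}]\ge1,\tag{5}$$

$$(m-q)[\mathsf{ee}]+2q[\mathsf{so}]+(\ell-q+4)[\mathsf{oo}]\ge1,\tag{6}$$

$$2k[\mathsf{es}]+2(\ell-1)[\mathsf{eo}]+2[\mathsf{so}]+2[\mathsf{oo}]\ge1.\tag{7}$$

*One chord inequality.* Let $\rho\in\Gamma$ move the last letter of a word to the front and complement it if it is a digit. Writing powers for repeated letters, put $W={*}^k1^{m-k}$ and $W'={*}^{k+1}1^{m-k-1}$. Then $W,W',\rho W,\rho W',\dots$ is a cycle of length $4m$. For $h=m-k$, we have

$$\rho W=0\,{*}^k1^{m-k-1},\quad \rho^hW=0^{m-k}{*}^k,\quad \rho^hW'={*}\,0^{m-k-1}{*}^k,\quad \rho^{h+1}W={*}\,0^{m-k}{*}^{k-1}.$$

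So the pairs $\{e_0,e_{2h}\}$ and $\{e_1,e_{2h+1}\}$ belong to $K(m,k)$ and have type $\mathsf{so}$. All other pairs in (3) are images of these two under powers of $\rho$. Hence

$$2m[\mathsf{so}]\ge1.\tag{8}$$

*The combination.* By the table, the lexicographic drawing satisfies (4)–(8) and $[\mathsf{oo}]\ge0$ with equality. It therefore suffices to find a nonnegative combination of these six inequalities whose coefficients are the sizes in the table.

Add (4), (5), (6) and (7) with the weights

$$\frac12,\qquad\frac{k-1}2,\qquad\lambda=\frac{\ell(\ell-1)}{m-q},\qquad\ell.$$

The coefficients of $[\mathsf{ss}],[\mathsf{es}],[\mathsf{ee}],[\mathsf{eo}]$ and $[\mathsf p]$ are then exactly as required. Since $\lambda\le\ell$ and $k\ge7$, the coefficient of $[\mathsf{so}]$ is

$$(k+1)\ell+2q\lambda\le(k+7)\ell\le2k\ell.$$

The hypothesis gives $(k-2)\lambda\ge m$, so the coefficient of $[\mathsf{oo}]$ is

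$$\ell(\ell-1)-2(k-2)\lambda+2(k+\ell-1)\le\ell(\ell-1).$$

Nonnegative multiples of (8) and of $[\mathsf{oo}]\ge0$ make up the two differences. □

**Theorem 8.** *The face lattices of the $n$-cube and the $n$-cross-polytope have crossing number $cr(L_n)$, where*

$$\Lambda_n-O(8^n)\le cr(L_n)\le\Lambda_n.$$

*In particular, $cr(L_n)\sim\sqrt{n/(18\pi)}\;9^n$.*

*Proof.* For large $n$, Theorem 7 applies to every class with $k\ge n/50$ and $\ell=m-2k\ge n/50$. It suffices to show that the other classes contain $O(8^n)$ pairs altogether.

The lower ends $X,Y$ of such a pair have opposite digits in at most $n/50$ positions, or exactly one star in at most $n/25$ positions. Of the nine possibilities for $(X_t,Y_t)$, two are opposite digits and four have exactly one star. Giving the restricted possibilities weight $1/4$, we see that the number of choices for $(X,Y)$ is at most

$$4^{n/50}\left(7+\tfrac24\right)^n+4^{n/25}\left(5+\tfrac44\right)^n\le2\cdot7.8^{\,n}.$$

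There are at most $n^2$ choices for the directions. The last claim follows from Theorem 1. □

## 6 Small Cases and Comparison with Computations

Table 1 evaluates the formulae. The first two rows are exact crossing numbers, and the third is an upper bound.

**Table 1.** Crossings in the lexicographic drawings

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $cr(B_n)$ | 0 | 2 | 22 | 152 | 854 |
| $cr(Q_n)$ | 1 | 14 | 116 | 744 | 4144 |
| $\Lambda_n\ge cr(L_n)$ | 3 | 81 | 1198 | 14138 | 150465 |

The lexicographic drawing of $L_n$ is not always optimal. Order the layers of $L_3$ as follows.

```
000 100 010 001 110 101 011 111
*00 0*0 00* 1*0 10* *10 01* *01 0*1 11* 1*1 *11
**0 *0* 0** 1** *1* **1
```

This drawing has $35+45=80$ crossings, one fewer than $\Lambda_3$. The numbers 35 and 45 are the optima that Jünger et al. (1997) report for the two halves of their face lattice instance. We have not determined $cr(L_n)$ exactly for general $n$. We also do not know whether the simplex needs the fewest crossings among all polytopes of its dimension.
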